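\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Estimates for the Distribution of the Supremum of Brownian Increments Normalized by L\'evy's Modulus Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_\delta$ be the supremum of the absolute increments of Brownian motion on $[0,1]$ over lags $h\le\delta$, normalized by $\sqrt{2h\ln(1/h)}$. A decomposition of the path at its local extrema is used to estimate $\PP(M_\delta\le\sqrt{1+\eps})$ for all $\eps>0$ and $0<\delta\le2^{-5}$. Explicit lower bounds are obtained which need no enlargement of the modulus and are positive at every such level. The logarithm of the probability is then determined with a relative error of order $\min(\eps,1/\ln(1/\delta))$, uniformly in both parameters, and the next term is identified for small $\eps$. In particular, for fixed $\delta$ and $\eps\downarrow0$ this logarithm equals $-\frac34\eps^{-5/2}+\frac18\eps^{-3/2}+O(\eps^{-1/2}\ln^4(1/\eps))$.
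\end{abstract}

\section{Introduction}

We estimate, from both sides and at every level above one, the distribution function of
\[
M_\delta=\sup_{\substack{0\le s<t\le1\\ t-s\le\delta}}\frac{|W_t-W_s|}{g(t-s)},\qquad g(h)=\sqrt{2h\ln(1/h)},
\]
where $W$ is a standard Brownian motion. By L\'evy's theorem \cite{Le}, $M_\delta$ decreases to $1$ as $\delta\downarrow0$. Put $L=\ln(1/\delta)$. Dobric and Marano \cite[Theorem 3]{DM} proved that for $\eps>0$ and $0<\delta\le2^{-5}$,
\begin{equation}\label{DM}
\PP\Bigg(\sup_{\substack{0\le s<t\le1\\ t-s\le\delta}}\frac{|W_t-W_s|}{g(t-s)\,r(t-s)}>\sqrt{1+\eps}\Bigg)\le K_2(\eps)\,\delta^\eps L^{3/2}.
\end{equation}
Here $r(h)=1+2.65/\sqrt{\ln(1/h)}$, and $K_2(\eps)$ equals $24.05+9.57\eps^{-3}$ for $\eps\le2/(8\ln2-1)$ and $33.95+14.59/\eps$ otherwise. This bound enlarges the modulus by the factor $r$, and it exceeds one when $\eps$ is small.

Our estimates hold for the same $\eps$ and $\delta$, without $r$. They are expressed through
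\begin{gather*}
\Lambda=\frac{(1+\eps)^{3/2}}{\sqrt\pi}\int_L^\infty l^{3/2}e^{-\eps l}\,dl,\qquad
\Lambda_1=\frac{(1+\eps)^{1/2}}{2\sqrt\pi}\int_L^\infty l^{1/2}e^{-\eps l}\,dl,\\
B=\delta^\eps\sqrt{(1+\eps)L/\pi},\qquad \lambda=L+1/\eps .
\end{gather*}
Section 2 gives an exact formula for the intensity of pairs formed by a local minimum and a later local maximum of $W$. In Section 3 we obtain the explicit bounds
\begin{equation}\label{intro1}
\PP\big(M_\delta\le\sqrt{1+\eps}\big)\ge\max\Big\{1-\Big(1+\frac{12}L\Big)\Lambda,\ e^{-21\Lambda}\Big\},
\end{equation}
and we recover \eqref{DM}.

Section 4 contains the main result. With an absolute implied constant,
\begin{equation}\label{intro2}
-\ln\PP\big(M_\delta\le\sqrt{1+\eps}\big)=\Lambda-5\Lambda_1+O\Big(\frac{\ln^4\lambda}{\lambda^2}\,\Lambda+B\Big).
\end{equation}
In particular the left side is $\Lambda(1+O(1/\lambda))$. This single estimate covers the upper tail of $M_\delta$, its typical values, and its small deviations near $1$. For instance, when $\delta$ is fixed and $\eps\downarrow0$,
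\[
\PP\big(M_\delta\le\sqrt{1+\eps}\big)=\exp\Big(-\tfrac34\eps^{-5/2}+\tfrac18\eps^{-3/2}+O\big(\eps^{-1/2}\ln^4(1/\eps)\big)\Big).
\]
We do not compute the constant in \eqref{intro2}. The term $5\Lambda_1$ dominates the error only when $\eps$ is small. The local modulus, which \cite{DM} also treats, is not considered here.

We now compare these results with earlier work. The integral $\Lambda$ is, up to a factor, the one in the test of Chung, Erd\H{o}s and Sirao \cite{CES}. The factor is the one that appears in limit theorems for standardized increments; see Siegmund and Venkatraman \cite{SV}, Chan and Lai \cite{CL} and Kabluchko \cite[Theorem 1.6]{Ka}. The leading term is therefore what those theorems and Aldous's clumping heuristic \cite{Al} predict. Zholud \cite{Zh} found the tail asymptotics for a threshold that does not depend on the lag. Other non-asymptotic results concern moments of the modulus \cite{FN}, its exponential moments \cite{Ch}, and the frequency of violations \cite{HS}. We know of no earlier estimate for $M_\delta$ whose relative error vanishes uniformly in the level, and of no earlier computation of the second-order term or of the small deviations.

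Several ideas in the proofs are borrowed. Counting local maxima is the Rice method for smooth fields \cite{AW}, and Palm measures of Brownian extrema were studied by Neveu and Pitman \cite{NP}. Replacing a curved boundary by its tangent goes back to Strassen \cite{St}, and Jennen \cite{Je} found the curvature correction for first passage densities. We also use Royen's Gaussian correlation inequality \cite{Ro}: under a centered Gaussian measure, an intersection of closed symmetric convex sets has probability at least the product of their probabilities.

\begin{remark}
We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and $\varphi_a$ for the $\mathcal N(0,a)$ density. The function $\psi(x)=\EE(Z-x)_+=\varphi(x)-x\bar\Phi(x)$ is decreasing, and $\int_0^\infty\psi=1/4$. We use the values $\bar\Phi(1.75)<0.0401$, $\varphi(3.5)>0.00087$, $\psi(0.1)<0.36$ and $\psi(1)<0.084$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ are absolute.
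\end{remark}

\begin{remark}
From now on $\eps>0$, $0<\delta\le2^{-5}$, and $W$ is indexed by $\mathbb R$. For a lag $h\in(0,1)$ put
\[
l=\ln\frac1h,\qquad u=u(h)=\sqrt{2(1+\eps)l},\qquad f(h)=u\sqrt h,\qquad p=\frac12\Big(1-\frac1l\Big).
\]
Then $f'=pf/h$ and $f''=-(1+l^{-2})f/(4h^2)$, so $f$ is concave. For $h\le\delta$ we have $0.35\le p\le1/2$ and $u\ge v:=u(\delta)$. In this notation
\[
\Lambda=\frac12\int_0^\delta\frac{u^3\varphi(u)}{h^2}\,dh,\qquad
\Lambda_1=\frac12\int_0^\delta\frac{u\varphi(u)}{h^2}\,dh,\qquad B=\frac{v\varphi(v)}\delta .
\]
Bounding $l$ below by $L$ gives
\begin{equation}\label{BL}
B\le\frac{\eps}{(1+\eps)L}\,\Lambda .
\end{equation}
Finally, let $D(s,t)=W_t-W_s-f(t-s)$ and $H=-\ln\PP(M_\delta\le\sqrt{1+\eps})$. We write $H(a)$, $\Lambda(a)$, $\Lambda_1(a)$, $B(a)$ when $\delta$ is replaced by $a$.
\end{remark}

\section{The Decomposition at Local Extrema}

For $\nu\in\mathbb R$ and $a>0$, let $n_a^\nu$ be the measure on $C[0,a]$ with density $\omega(a)^{-1}e^{\nu\omega(a)-\nu^2a/2}$ with respect to the three-dimensional Bessel process started at $0$. Then
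\begin{equation}\label{end}
n_a^\nu(\omega(a)\in dy)=\frac{2y}a\,\varphi_a(y-\nu a)\,dy,\qquad y>0,
\end{equation}
and the total mass is
\begin{equation}\label{mass}
N(\nu,a)=2\nu+2\psi(\nu\sqrt a)/\sqrt a .
\end{equation}
Almost every path satisfies $\omega(x)/x\to\infty$ as $x\downarrow0$. The Bessel process is the Doob transform of killed Brownian motion by the function $y$. Hence, if a path under $n_a^\nu$ is continued to time $a'>a$ by an independent Brownian motion with drift $\nu$, the restriction to positive paths is $n_{a'}^\nu$.

We need two known facts about a fixed interval $[a,b]$.

(A) Let $X_x=W_x-\mu x$ and let $s$ be the minimizer of $X$ on $[a,b]$. Then $(s,\,X_{s-\cdot}-X_s,\,X_{s+\cdot}-X_s)$ has law $\frac12\,ds\;n^\mu_{s-a}\otimes n^{-\mu}_{b-s}$. For $\mu=0$ this is Denisov's decomposition into an arcsine time and two independent meanders \cite{De}, written with Imhof's density for the meander \cite{Im}. The Cameron--Martin formula gives the general case.

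(B) Almost surely, every point of $(a,b)$ at which $W$ touches its convex minorant on $[a,b]$ is a corner of the minorant \cite{Gr,PU}.

Let $\mu,\alpha,\beta,\gamma$ be Borel functions of the pair $s<t$, with $\alpha,\beta>0$ and $0<\gamma\le(t-s)/2$. With $X_x=W_x-\mu(s,t)x$, put
\begin{align*}
\omega_1(x)&=X_{s-x}-X_s\quad(0\le x\le\alpha),&\omega_2(x)&=X_{s+x}-X_s\quad(0\le x\le\gamma),\\
\omega_3(x)&=X_t-X_{t-x}\quad(0\le x\le\gamma),&\omega_4(x)&=X_t-X_{t+x}\quad(0\le x\le\beta),
\end{align*}
and $Y=W_{t-\gamma}-W_{s+\gamma}$. Call $(s,t)$ \emph{extremal} if all four paths are nonnegative.

\begin{lemma}\label{palm}
For every Borel function $F\ge0$ of $(s,t,\omega_1,\dots,\omega_4,Y)$,
\[
\EE\sum_{(s,t)\text{ extremal}}F=\frac14\iint_{s<t}ds\,dt\int F\,d\big(n^\mu_\alpha\otimes n^{-\mu}_\gamma\otimes n^{-\mu}_\gamma\otimes n^\mu_\beta\otimes\mathcal N(0,t-s-2\gamma)\big).
\]
\end{lemma}

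\begin{proof}
First, almost surely the functions $W_x-\mu x$, $\mu\in\mathbb R$, all have the same local minima. Indeed, by (B), a local minimum $s$ for one slope is the minimizer on a rational interval for some rational slope. By (A), $(W_{s\pm x}-W_s)/x\to\infty$ as $x\downarrow0$, so $s$ is a local minimum for every slope. The same holds for maxima.

By translation invariance, the intensity of $(s,W_{s+\cdot}-W_s)$, as $s$ runs over the local minima, has the form $ds\otimes Q$ with $Q$ $\sigma$-finite. Fix numbers $\mu,\alpha,\gamma$. Apply (A) to an interval shorter than $\min(\alpha,\gamma)$, and continue the two paths outside it. This shows that under $Q$, restricted to $\{\omega_1\ge0,\ \omega_2\ge0\}$, the pair $(\omega_1,\omega_2)$ has law $\frac12n^\mu_\alpha\otimes n^{-\mu}_\gamma$. The measure $Q$ does not depend on $\mu,\alpha,\gamma$. Likewise, the measure $Q'$ attached to local maxima gives $(\omega_3,\omega_4)$ the law $\frac12n^{-\mu}_\gamma\otimes n^\mu_\beta$ on nonnegative paths.

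Now split $\{s<t\}$ into countably many Borel sets, each contained in a product $J\times J'$ of open intervals such that $J\subset(s-\alpha,s+\gamma)$ and $J'\subset(t-\gamma,t+\beta)$ at all points of the set. The local minima in $J$ and the local maxima in $J'$ are determined by the increments on $J$ and on $J'$, which are independent. Given these increments, the remaining ones are Brownian, so their parts in $[s-\alpha,s+\gamma]$, $[s+\gamma,t-\gamma]$ and $[t-\gamma,t+\beta]$ are independent. The joint intensity of $(s,t)$, the path on $[s-\alpha,s+\gamma]$, the path on $[t-\gamma,t+\beta]$ and $Y$ is therefore $ds\,dt$ times the product of the corresponding marginals of $Q$ and $Q'$ and the normal law. Apply the previous paragraph at each fixed $(s,t)$.
\end{proof}

The lemma will be used with $\mu=f'(h)$, where $h=t-s$. For any other pair with $h'=t'-s'$,
\begin{equation}\label{tangent}
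D(s,t)-D(s',t')=(X_{s'}-X_s)+(X_t-X_{t'})-\big[f(h)+\mu(h'-h)-f(h')\big].
\end{equation}
The bracket is nonnegative by concavity. So if moving one endpoint within the margins $\alpha,\beta,\gamma$ cannot increase $D$, then $(s,t)$ is extremal.

\section{Explicit Bounds for Global Maximal Deviations of Brownian Increments}

In this section we prove \eqref{intro1}. The first bound comes from counting the possible maximizers of $D$, and the second from the correlation inequality.

\subsection{Preliminaries}

The first lemma treats a single scale. The second evaluates the two inner factors in Lemma \ref{palm}.

\begin{lemma}\label{slepian}
For $a,x>0$,
\[
\PP\big(W_t-W_s\ge x\sqrt a\text{ for some }s\in[0,a],\ t\in[s,s+a]\big)\le2(x+2/x)\varphi(x).
\]
\end{lemma}

\begin{proof}
By scaling take $a=1$. Let $\tau$ be the first $t$ at which the event occurs, and $s$ the smallest corresponding starting point. Then $s+1\ge\tau$, and $s$ is known at time $\tau$. By the strong Markov property, $W_{s+1}\ge W_\tau$ with conditional probability at least $1/2$. So the probability is at most twice
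\[
\PP\Big(\max_{0\le s\le1}(W_{s+1}-W_s)\ge x\Big)=1-\Phi(x)^2+\varphi(x)\big(x\Phi(x)+\varphi(x)\big),
\]
where the equality is Slepian's formula \cite{Sl}. The right side is at most
\[
2\bar\Phi(x)+x\varphi(x)+\varphi(x)\psi(x)=(x+2/x)\varphi(x)-\big(2/x-\varphi(x)\big)\psi(x),
\]
and $x\varphi(x)<2$.
\end{proof}

\begin{lemma}\label{inner}
Let $h\le\delta$, $u\ge7/2$, $\mu=f'(h)$ and $m=\mu\sqrt h=pu$. Then
\[
\tfrac14\big(n^{-\mu}_{h/2}\otimes n^{-\mu}_{h/2}\big)\big(\omega_2(h/2)+\omega_3(h/2)+\mu h>f(h)\big)\le\frac{(u-m)^2\varphi(u)}{uh}.
\]
\end{lemma}

\begin{proof}
By \eqref{end}, the left side is $4h^{-2}\EE[(Y_1)_+(Y_2)_+;\,Y_1+Y_2+\mu h>f(h)]$, with $Y_1,Y_2$ independent $\mathcal N(-\mu h/2,h/2)$ variables. Passing to their sum and difference gives
\[
\frac1h\int_u^\infty\EE(d^2-Z^2)_+\,\varphi(z)\,dz,\qquad d=z-m.
\]
We have $\EE(d^2-Z^2)_+=d^2-1+4\int_d^\infty y\bar\Phi(y)\,dy\le d^2-1+4\bar\Phi(d)$. Here $d\ge1.75$ and $m\ge1.225$. The function $4\bar\Phi(d)(1+d/1.225)^2$ decreases for $d\ge1.75$ and is less than $1$ at $1.75$. Hence $4\bar\Phi(d)\le m^2/z^2$. Finally,
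\[
\int_u^\infty\big((z-m)^2-1+m^2/z^2\big)\varphi(z)\,dz=(u-2m+m^2/u)\varphi(u).\qedhere
\]
\end{proof}

\subsection{Explicit bounds}

We begin with a one-sided estimate on an arbitrary interval, which is needed again in Section 4.

\begin{proposition}\label{prop}
Let $v\ge7/2$, $T\ge\delta$ and $0\le a<\delta$. Consider the maximum of $D$ over $0\le s\le t\le T$, $t-s\le\delta$, with $f(0)=0$. The probability that it is positive and is attained at a pair with $t-s>a$ is at most
\[
\tfrac T2\big(\Lambda-\Lambda(a)\big)+5.6\,\lceil T/\delta\rceil\,v\varphi(v).
\]
\end{proposition}

\begin{proof}
Let $(s,t)$ be such a pair, $h=t-s$, and $\delta_1=\delta/(1+0.09/v^2)$.

If $h\ge\delta_1$, then $W_t-W_s>x\sqrt\delta$ with $x^2=v^2\delta_1/\delta\in[v^2-0.09,v^2]$. By Lemma \ref{slepian}, this has probability at most
\[
2\lceil T/\delta\rceil(1+2/v^2)e^{0.045}v\varphi(v)\le2.44\,\lceil T/\delta\rceil v\varphi(v).
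\]

Suppose that $h<\delta_1$, and put $b=\delta-h$ and $\mu=f'(h)$. Almost surely $s>0$ and $t<T$, by \eqref{tangent} and the law of the iterated logarithm at $0$ and $T$. So $(s,t)$ is extremal with $\alpha=s\wedge b$, $\beta=(T-t)\wedge b$ and $\gamma=h/2$. By Lemmas \ref{palm} and \ref{inner}, the expected number of such pairs with $D>0$ is at most
\begin{equation}\label{count}
\int_{a<h<\delta_1}\frac{(u-m)^2\varphi(u)}{uh}\int_0^{T-h}N(\mu,s\wedge b)\,N\big(\mu,(T-h-s)\wedge b\big)\,ds\,dh .
\end{equation}
Put $N_b=N(\mu,b)\ge2\mu$ and $k(x)=N(\mu,x)-2\mu$. By \eqref{mass},
\[
N(\mu,x\wedge b)\le N_b+k(x),\qquad \int_0^\infty k=\frac1\mu,\qquad 0\le k(x)\le\sqrt{\frac2{\pi x}}.
\]
Since $\mu^2h=m^2>3/2$, the inner integral in \eqref{count} is at most
\[
N_b^2(T-h)+\frac{2N_b}\mu+2\le N_b^2\Big(T-h+\frac3{2\mu^2}\Big)\le TN_b^2 .
\]
Let $z=u\sqrt{b/h}$ and $y=\frac v3\sqrt{\delta/h-1}\le z/3$. Then $N_b=2uh^{-1/2}(p+\psi(pz)/z)$. As $p\ge1/3$, the integrand in $h$ is at most
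\[
4T\,\frac{u^3\varphi(u)}{h^2}\Big(p(1-p)+(1-p)\frac{\psi(pz)}z\Big)^2\le\frac T4\,\frac{u^3\varphi(u)}{h^2}\Big(1+\frac89\,\frac{\psi(y)}y\Big)^2 .
\]
Expand the square. The term $1$ contributes at most $\frac T2(\Lambda-\Lambda(a))$. For the other terms use $u^3\varphi(u)\le v^3\varphi(v)$ and $h^{-2}|dh|=18y\,dy/(v^2\delta)$, and note that $h<\delta_1$ means $y>0.1$. They contribute at most $(T/\delta)v\varphi(v)$ times
\[
8\int_0^\infty\psi(y)\,dy+\frac{32}9\int_{0.1}^\infty\frac{\psi(y)^2}y\,dy\le2+\frac{32}9\Big(\psi(0.1)^2\ln10+\frac{\psi(1)}4\Big)<3.14 .
\]
Adding the two cases proves the claim.
\end{proof}

\begin{theorem}\label{T1}
For all $\eps>0$ and $0<\delta\le2^{-5}$,
\[
\PP\big(M_\delta>\sqrt{1+\eps}\big)\le\Lambda+12B\le(1+12/L)\,\Lambda .
\]
\end{theorem}

\begin{proof}
If $v<7/2$, then $12B\ge384\cdot3.5\,\varphi(3.5)>1$, because $v>1$. Otherwise apply Proposition \ref{prop} to $W$ and $-W$ with $T=1$ and $a=0$, and use $\lceil1/\delta\rceil\le33/(32\delta)$. The second inequality follows from \eqref{BL}.
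\end{proof}

The next bound remains informative when $\Lambda$ is large.

\begin{theorem}\label{T2}
For all $\eps>0$ and $0<\delta\le2^{-5}$ we have $\PP(M_\delta\le\sqrt{1+\eps})\ge e^{-21\Lambda}$. Moreover, for $0<\delta'<\delta$,
\begin{equation}\label{cut}
0\le H-H(\delta')\le21\big(\Lambda-\Lambda(\delta'/2)\big).
\end{equation}
\end{theorem}

\begin{proof}
Define $h_0=\delta>h_1>\cdots$ by $\ln(h_j/h_{j+1})=u(h_{j+1})^{-2}$. Then $h_j\to0$ and $h_{j+1}\ge h_j/2$. For $0\le i<\lceil1/h_j\rceil$, let $E_{j,i}$ be the event that $|W_t-W_s|\le f(h_{j+1})$ for all $s\in[ih_j,(i+1)h_j]$ and $t\in[s,s+h_j]$. These events are closed, symmetric and convex. For fixed $j$, their intersection excludes all exceedances of $f$ in $[0,1]$ with lag in $[h_{j+1},h_j]$.

Put $u=u(h_{j+1})$, so that $u^2\ge2\ln32$. The number $x=f(h_{j+1})/\sqrt{h_j}$ satisfies $u^2-1\le x^2\le u^2$. By Lemma \ref{slepian},
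\[
\PP(E_{j,i}^c)\le4(1+2/u^2)e^{1/2}u\varphi(u)\le8.51\,u\varphi(u)\le0.28 .
\]
Since $-\ln(1-y)\le1.18y$ on $[0,0.28]$,
\[
-\sum_i\ln\PP(E_{j,i})\le10.5\,\frac{u\varphi(u)}{h_j}=10.5\,\frac{u^3\varphi(u)}{h_j}\ln\frac{h_j}{h_{j+1}}\le21\big(\Lambda(h_j)-\Lambda(h_{j+1})\big).
\]
The correlation inequality, applied to all the $E_{j,i}$, gives $H\le21\Lambda$. For \eqref{cut}, let $J$ be the first index with $h_J\le\delta'$, and apply the correlation inequality to $\{M_{\delta'}\le\sqrt{1+\eps}\}$ and the $E_{j,i}$ with $j<J$.
\end{proof}

\subsection{Consequences}

By scaling, all our estimates hold on $[0,T]$ for the modulus $\sqrt{2h\ln(T/h)}$, with $\delta/T\le2^{-5}$ in place of $\delta$.

Theorem \ref{T1} implies \eqref{DM}. Indeed, the inequalities $(l/L)^{3/2}\le(l/L)^2$ and $L\ge\ln32$ give
\[
\frac{\Lambda+12B}{\delta^\eps L^{3/2}}\le\frac{(1+\eps)^{3/2}}{\sqrt\pi}\Big(\frac1\eps+\frac{0.58}{\eps^2}+\frac{0.17}{\eps^3}\Big)+2\sqrt{1+\eps}.
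\]
This is less than $K_2(\eps)$ for $\eps\le100$. For $\eps>100$, note that $g(h)r(h)\ge\sqrt{2h\ln(e^7/h)}$ and use the bound on $[0,e^7]$, which gains a factor $e^{-7\eps}(1+7/L)^{3/2}$.

As an example, take $\eps=1$ and $\delta=2^{-10}$. The bound \eqref{DM} is then about $0.87$, with $r(\delta)\approx2$. Theorem \ref{T1} gives $0.06$ without the factor $r$.

\section{Two-Sided Estimates for Global Maximal Deviations of Brownian Increments}

An extremal pair is defined by the tangent of $f$, so one cluster of exceedances may contain several such pairs. To prove \eqref{intro2} we count only those that maximize $D$ in a prescribed window.

\subsection{Preliminaries}

In this subsection $\delta$ is smaller than a suitable absolute constant, so that $u$ is large. For $h\le\delta$ put
\[
R=\ln^2u,\qquad \ell(h)=hR/u^2\le h/4 .
\]
A pair $(s,t)$ with $0<h=t-s\le\delta$ is a \emph{peak} of $W$ if $D(s,t)>0$ and $D(s,t)>D(s',t')$ for all other pairs with $|s'-s|\le\ell(h)$ and $|t'-t|\le\ell(h)$. Here $t'-s'$ may exceed $\delta$. The first lemma gives the intensity of peaks. The second shows that a short time interval rarely contains two of them.

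\begin{lemma}\label{peaks}
The peaks of $W$ have intensity $\rho(h)\,ds\,dh$, where
\[
\rho(h)=\frac{u^3\varphi(u)}{4h^2}\Big(1-\frac5{u^2}+O\Big(\frac{\ln^4l}{l^2}\Big)\Big).
\]
\end{lemma}

\begin{proof}
A peak is extremal with $\mu=f'(h)$ and $\alpha=\beta=\gamma=\ell(h)$, so Lemma \ref{palm} applies. Fix $h$, and put $\theta=u/\sqrt h$ and $q=1-p$. Measure time in units of $\theta^{-2}$ and space in units of $\theta^{-1}$. The lag and the threshold both become $u^2$, the margins become $R$, and $n^{\pm\mu}_{\ell(h)}$ becomes $\theta n_R^{\pm p}$. The bracket in \eqref{tangent} becomes a function $\Delta$ of the change in lag, with $\Delta(0)=\Delta'(0)=0$ and
\begin{equation}\label{Delta}
\Delta''(x)=2\kappa\big(1+O(R/u^2)\big)\quad(|x|\le2R),\qquad\kappa=\frac{1+l^{-2}}{8u^2}.
\end{equation}
Let $\chi_1=\chi_4=1$ and $\chi_2=\chi_3=-1$. By \eqref{tangent}, strict maximality fails exactly on the event $A$ that
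\begin{equation}\label{bad}
\omega_i(x)+\omega_j(y)\le\Delta(\chi_ix+\chi_jy)
\end{equation}
for some $i\in\{1,2\}$, $j\in\{3,4\}$ and $(x,y)\in[0,R]^2\setminus\{(0,0)\}$. Note that $e^{-cR}$ decays faster than every power of $u$.

\emph{Step 1: a change of measure.} Put $\sigma^2=u^2-2R$ and $\xi=\omega_2(R)+\omega_3(R)-2qR$. The condition $D>0$ reads $Y>\sigma^2-\xi$, where $Y\sim\mathcal N(0,\sigma^2)$. The density of $n_R^{-p}\otimes n_R^{-p}$ with respect to $n_R^q\otimes n_R^q$ is $e^{-\xi-R}$, and
\[
e^{-\xi-R}\,\bar\Phi(\sigma-\xi/\sigma)=\frac{\varphi(u)}u\,w,\qquad w=\frac u\sigma\int_0^\infty e^{-z-(z-\xi)^2/(2\sigma^2)}\,dz\le2 .
\]
For $\nu\in\{p,q\}$, let $P^\nu$ have density $(1-e^{-2\nu\omega(R)})/(2\nu)$ with respect to $n_R^\nu$. This is the law of Brownian motion with drift $\nu$ conditioned to stay positive, that is, the Doob transform by $1-e^{-2\nu y}$. By \eqref{mass}, the positive measure $n_R^\nu-2\nu P^\nu$ has mass $O(e^{-cR})$. Hence, under $P=P^p\otimes P^q\otimes P^q\otimes P^p$,
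\begin{equation}\label{rho}
\rho(h)=\frac{u^3\varphi(u)}{4h^2}\,16p^2q^2\big(E[w]-E[w;A]+O(e^{-cR})\big).
\end{equation}

\emph{Step 2: the weight.} By \eqref{end}, under $n_R^q/(2q)$ the variable $\omega(R)-qR$ has density $(1+x/(qR))\varphi_R(x)$ on $x>-qR$. Up to $O(e^{-cR})$, its first two moments under $P^q$ are therefore $1/q$ and $R$. So $E\xi=2/q$ and $E\xi^2=2R+2/q^2$, up to the same error. Also $E\xi^4=O(R^2)$ and $P(|\xi|>R)=O(e^{-cR})$. Taylor's formula gives
\[
w=1+\frac{R-1+\xi-\xi^2/2}{u^2}+O\Big(\frac{R^2+\xi^4}{u^4}\Big).
\]
Consequently
\begin{equation}\label{weight}
\begin{gathered}
E[w]=1-\frac{p^2}{q^2u^2}+O\Big(\frac{R^2}{u^4}\Big),\\
E[w;A]=P(A)\big(1+O(R^2/u^2)\big)+O(e^{-cR}).
\end{gathered}
\end{equation}

\emph{Step 3: reduction to one path.} Let $\eta=\max_{|x|\le2R}|\Delta'(x)|=O(R/u^2)$. Let $A_i$ be the event that $\omega_i(x)\le\Delta(\chi_ix)$ for some $x\in(0,R]$, and $A_i'$ the event that $\omega_i(x)\le\eta x$ for some such $x$. Then $A_i\subset A\cap A_i'$. Suppose that \eqref{bad} holds and none of $A_1,\dots,A_4$ occurs. Then $x,y>0$, and
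\[
\omega_j(y)<\Delta(\chi_ix+\chi_jy)-\Delta(\chi_ix)\le\eta y .
\]
In the same way $\omega_i(x)<\eta x$. By independence,
\begin{equation}\label{incl}
P(A)=\sum_{i=1}^4P(A_i)+O\big(\max_iP(A_i')^2\big).
\end{equation}

\emph{Step 4: two martingales.} The polynomials $x+y/\nu$ and $(x+y/\nu)^2+y/\nu^3$ are annihilated by $\partial_x+\frac12\partial_y^2-\nu\partial_y$. Their products with $e^{-2\nu y}$ are thus space-time harmonic for Brownian motion with drift $\nu$. It follows that under $P^\nu$,
\[
U_x=\frac{x+\omega(x)/\nu}{e^{2\nu\omega(x)}-1},\qquad V_x=\frac{(x+\omega(x)/\nu)^2+\omega(x)/\nu^3}{e^{2\nu\omega(x)}-1}
\]
are nonnegative local martingales. Since $\omega(x)/x\to\infty$, they start continuously from $U_0=1/(2\nu^2)$ and $V_0=1/(2\nu^4)$.

If $\omega$ meets the line $\eta x$ at a time $x\in(0,R]$, then $U_x\ge c/\eta$. The maximal inequality gives $P(A_i')\le C\eta$.

Let $\tau>0$ be the first time at which $\omega$ meets $\Delta(\chi_i\,\cdot)$. Up to time $\tau\wedge R$ we have $V_x\le x^2/(\nu\omega(x))+C\le Cu^2$. On $\{\tau\le R\}$, \eqref{Delta} gives $V_\tau=(2\nu\kappa)^{-1}(1+O(R^2/u^2))$. Splitting according to whether $\omega(R)<\nu R/2$ shows that $E[V_R;\tau>R]=O(u^2e^{-cR})$. Optional stopping now yields
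\[
P(A_i)=\kappa\nu^{-3}+O(R^2/u^4),
\]
where $\nu=p$ for $i=1,4$ and $\nu=q$ for $i=2,3$.

By \eqref{weight} and \eqref{incl}, the factor that multiplies $u^3\varphi(u)/(4h^2)$ in \eqref{rho} is
\[
(1-l^{-2})^2\Big(1-\frac{p^2}{q^2u^2}-\frac{2\kappa}{p^3}-\frac{2\kappa}{q^3}+O\Big(\frac{\ln^4u}{u^4}\Big)\Big).
\]
Since $p,q=\frac12+O(1/l)$ and $u^2\ge2l$, the three corrections add up to $5/u^2+O(l^{-2})$, and the lemma follows.
\end{proof}

When $\eps\ge L^{-5}$, the quantities $1+\eps$, $1/\eps$ and $\lambda$ are bounded by powers of $v$. The definition of $\Lambda$ then gives
\begin{equation}\label{core}
\frac{1+\eps}\eps\,\delta^\eps\le\Lambda\le v^C\delta^\eps,\qquad\sqrt\delta\,\Lambda\le v^Ce^{-v^2/4}.
\end{equation}

\begin{lemma}\label{second}
Let $\eps\ge L^{-5}$ and $\frac12\sqrt\delta\le S\le2\sqrt\delta$. Let $K$ be the total number of peaks of $W$ and $-W$ with $s\in[0,S-\delta]$. Then $\EE K(K-1)\le CS\Lambda L^{-10}$.
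\end{lemma}

\begin{proof}
Now let $h_j=\delta e^{-j/(2+2\eps)}$ and $u_j=u(h_j)$. Then $u_j^2=v^2+j$ and $h_j^{-1}e^{-u_j^2/2}=h_j^\eps$. Summing geometric series and using \eqref{core}, we get
\[
\sum_{j\ge0}h_j^\eps\le C\Lambda,\qquad\Sigma:=\sum_{j\ge0}u_j^{16}h_j^\eps\le v^C\Lambda .
\]
A \emph{cell} of level $j$ is a set $\{ih_j\le s<(i+1)h_j,\ h_{j+1}<t-s\le h_j\}$. At most $2S/h_j$ such cells are relevant. Two distinct peaks of the same sign cannot each lie in the other's window, so
\begin{equation}\label{sep}
\max(|s-s'|,|t-t'|)>\min(\ell(h),\ell(h')).
\end{equation}
In particular a cell of level $j$ contains at most $Cu_j^4$ peaks.

Fix two cells, possibly equal, of levels $j\le j'$, and write $u=u_j$, $u'=u_{j'}$. Let $G$ and $G'$ be the signed standardized increments $\pm(W_t-W_s)/\sqrt{t-s}$ indexed by these cells, and let $\varrho$ be their correlation. At two peaks, $G>u$ and $G'>u'$.

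We use the following bound. Let $a,a'>0$, $\sigma\ge c(a+a')$ and $0<b\le(a+a')u'$. Over any set of index pairs on which $aG+a'G'$ has variance at most $\sigma^2$,
\begin{equation}\label{borell}
\PP\big(\sup(aG+a'G')>b\big)\le Cu'^8e^{-b^2/(2\sigma^2)}.
\end{equation}
To see this, cut the two cells into boxes of sides $h_j/u'^2$ and $h_{j'}/u'^2$. There are $O(u'^8)$ pairs of boxes. On each pair the expected supremum is at most $C(a+a')/u'$ by Dudley's bound, and the Borell--TIS inequality gives \eqref{borell}; see \cite[Theorems 1.3.3 and 2.1.1]{AT}.

The two cells contain at most $Cu'^8$ pairs of peaks. In each case below they therefore contribute at most $Cu'^{16}e^{-b^2/(2\sigma^2)}$ to $\EE K(K-1)$. Call the cells \emph{adjacent} if an interval $[s,t]$ of one overlaps an interval of the other. For given levels there are $O(S/h_{j'})$ adjacent pairs. Put $d=\ln(h_j/h_{j'})$.

\emph{Cells that are not adjacent.} Here $\varrho=0$. Take $a=u$, $a'=u'$ and $b=\sigma^2=u^2+u'^2$. By \eqref{core}, the total contribution is at most $CS^2\Sigma^2\le S\Lambda v^Ce^{-v^2/4}$.

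\emph{Adjacent cells with $d>1$.} Here $\varrho^2\le h_{j'}/h_{j+1}\le e^{1/2-d}$ and $u'^2/u^2\le1+d/3$, so $\varrho u'\le0.9u$. Take $a=u/10$, $a'=u'$, $b=u'^2+u^2/10$ and $\sigma^2=u'^2+0.19u^2$. Then
\[
b^2/\sigma^2\ge2b-\sigma^2=u'^2+u^2/100 .
\]
The total contribution is at most $CS\Sigma\sum_je^{-u_j^2/200}\le S\Lambda v^Ce^{-v^2/200}$.

\emph{Adjacent cells with $d\le1$.} For each $j$ there are at most $u^2$ such levels $j'$, and $u'\le2u$. If the signs differ or the intervals are disjoint, then $\varrho\le0$. Otherwise the intervals $I,I'$ satisfy $|I\setminus I'|+|I'\setminus I|=|s-s'|+|t-t'|$, and \eqref{sep} gives
\[
\varrho^2=\Big(1-\frac{|I\setminus I'|}{|I|}\Big)\Big(1-\frac{|I'\setminus I|}{|I'|}\Big)\le1-c\,\frac{\ln^2u}{u^2}.
\]
Take $a=a'=1$, $b=2u$ and $\sigma^2=4-cu^{-2}\ln^2u$. Then $b^2/\sigma^2\ge u^2+c\ln^2u$. The total contribution is at most $CS\sum_ju_j^{18}e^{-c\ln^2u_j}h_j^\eps\le CS\Lambda v^{-20}$.

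All three contributions are $O(S\Lambda v^{-20})$, and $v^2\ge2L$.
\end{proof}

\subsection{The two-sided estimate}

\begin{theorem}\label{T3}
There is an absolute constant $C$ such that, for all $\eps>0$ and $0<\delta\le2^{-5}$,
\[
\Big|\ln\PP\big(M_\delta\le\sqrt{1+\eps}\big)+\Lambda-5\Lambda_1\Big|\le C\Big(\frac{\ln^4\lambda}{\lambda^2}\,\Lambda+B\Big),
\]
and
\[
e^{-(1+C/\lambda)\Lambda}\le\PP\big(M_\delta\le\sqrt{1+\eps}\big)\le e^{-(1-C/\lambda)\Lambda}.
\]
\end{theorem}

\begin{proof}
Put $\mathcal R=\lambda^{-2}(\ln^4\lambda)\Lambda+B$. We first note that
\begin{equation}\label{err}
\Lambda_1\le\frac{C\Lambda}\lambda,\qquad\int_0^\delta\frac{\ln^4l}{l^2}\,\frac{u^3\varphi(u)}{h^2}\,dh\le C\mathcal R .
\end{equation}
If $\eps L\ge1$, this follows from $l\ge L\ge\lambda/2$. If $\eps L<1$, then $\lambda\asymp1/\eps$ and $\Lambda\asymp\eps^{-5/2}$, while the left sides are $O(\eps^{-3/2})$ and $O(\eps^{-1/2}\ln^4(1/\eps))$. By \eqref{BL} we also have $B\le2\Lambda/\lambda$. So the second assertion follows from the first. For bounded $\lambda$ the first follows from $0\le H\le21\Lambda$, so we may assume that $\lambda$ is large.

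\emph{Case 1: $\eps\ge L^{-5}$.} Then $\lambda\le2L^5$. Thus $\delta$ is small and $\Lambda L^{-10}=O(\mathcal R)$. For $\frac12\sqrt\delta\le S\le2\sqrt\delta$, let $P_S$ be the probability that $|W_t-W_s|>f(t-s)$ for some $0\le s<t\le S$ with $t-s\le\delta$. We claim that
\begin{equation}\label{block}
P_S=S\big(\Lambda-5\Lambda_1+O(\mathcal R)\big).
\end{equation}
By Lemma \ref{peaks} and \eqref{err},
\[
2\int_0^a\rho(h)\,dh=\Lambda(a)-5\Lambda_1(a)+O(\mathcal R),\qquad 0<a\le\delta .
\]
Since $P_S\ge\PP(K\ge1)\ge\EE K-\EE K(K-1)$ and $\EE K=2(S-\delta)\int_0^\delta\rho$, Lemma \ref{second} gives the lower bound in \eqref{block}.

For the upper bound consider positive increments. By Proposition \ref{prop} with $T=2\delta$, an exceedance inside $[0,2\delta]$ or $[S-2\delta,S]$ has probability $O(\delta\Lambda)=O(S\mathcal R)$. Suppose there is no such exceedance, but $D$ has a positive maximum over the pairs in $[0,S]$ with lag at most $\delta$. The maximizer is almost surely unique, because the difference of the values of $D$ at two distinct pairs with positive lag has positive variance \cite[Lemma 2.6]{KP}. It satisfies $\delta<s<t<S-\delta$. If $t-s\le\delta/2$, it is therefore a peak, and this has probability at most $S\int_0^{\delta/2}\rho$. By Proposition \ref{prop}, the case $t-s>\delta/2$ has probability at most $\frac S2(\Lambda-\Lambda(\delta/2))+O(SB)$. Adding the same bounds for $-W$, we obtain
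\[
P_S\le S\big(\Lambda-5\Lambda_1(\delta/2)+O(\mathcal R)\big).
\]
As $\Lambda_1-\Lambda_1(\delta/2)\le B/2$, this proves \eqref{block}.

Let $n=\lceil\delta^{-1/2}\rceil$. Use independence on the blocks $[i/n,(i+1)/n]$, and the correlation inequality on the blocks $[i/n,(i+1)/n+\delta]$, for $0\le i<n$. This gives
\[
(1-P_{1/n+\delta})^n\le e^{-H}\le(1-P_{1/n})^n .
\]
For both block lengths $S$ we have $nS=1+O(\sqrt\delta)$, and $P_S=O(L^{-10})$ by \eqref{core} and \eqref{block}. Taking logarithms yields $H=\Lambda-5\Lambda_1+O(\mathcal R)$.

\emph{Case 2: $\eps<L^{-5}$.} Then $\lambda\asymp1/\eps$, so $\eps$ is small and $\mathcal R\ge c\,\eps^{-1/2}\ln^4(1/\eps)$. Define $\delta'<\delta$ by $\ln(1/\delta')=\eps^{-1/5}$. Case 1 applies to $(\eps,\delta')$, and $B(\delta')=O(\eps^{-1/10})$. Hence
\[
H(\delta')=\Lambda(\delta')-5\Lambda_1(\delta')+O(\mathcal R).
\]
Moreover,
\[
0\le\Lambda_1-\Lambda_1(\delta')\le\Lambda-\Lambda(\delta')\le\Lambda-\Lambda(\delta'/2)\le C\ln^{5/2}(2/\delta')=O(\eps^{-1/2}).
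\]
The claim now follows from \eqref{cut}.
\end{proof}

\subsection{Consequences}

We specialize Theorem \ref{T3} to the upper tail, the typical values and the lower tail of $M_\delta$.

\begin{corollary}
(i) For fixed $\eps>0$ and $\delta\downarrow0$, with an implied constant depending on $\eps$,
\[
\PP\big(M_\delta>\sqrt{1+\eps}\big)=\frac{(1+\eps)^{3/2}}{\sqrt\pi\,\eps}\,\delta^\eps L^{3/2}\big(1+O(1/L)\big).
\]
(ii) As $\delta\downarrow0$,
\[
\sup_{\eps>0}\Big|\PP\big(M_\delta\le\sqrt{1+\eps}\big)-e^{-\Lambda+5\Lambda_1}\Big|=O\Big(\frac{\ln^4L}{L^2}\Big),
\]
and $L(M_\delta^2-1)-\frac52\ln L+\ln\ln L+\ln\frac{5\sqrt\pi}2$ converges in law to the Gumbel distribution $\exp(-e^{-x})$.

\noindent(iii) For fixed $\delta\le2^{-5}$ and $\eps\downarrow0$,
\[
-\ln\PP\big(M_\delta\le\sqrt{1+\eps}\big)=\tfrac34\eps^{-5/2}-\tfrac18\eps^{-3/2}+O\big(\eps^{-1/2}\ln^4(1/\eps)\big).
\]
\end{corollary}

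\begin{proof}
(i) We have $\int_L^\infty l^{3/2}e^{-\eps l}dl=\eps^{-1}\delta^\eps L^{3/2}(1+O(1/(\eps L)))$ for $\eps L\ge1$. Now use $1-e^{-H}=H(1+O(H))$.

(ii) For large $L$, both $H$ and $\Lambda-5\Lambda_1$ exceed $\Lambda/2$, so the difference is at most $C\mathcal Re^{-\Lambda/2}$. If $\eps\le6L^{-1}\ln L$, then $B\le6\Lambda L^{-2}\ln L$ by \eqref{BL}. Otherwise $B=O(L^{-5})$. This proves the first claim. For the second, take $\eps L=\frac52\ln L-\ln\ln L-\ln\frac{5\sqrt\pi}2+x$. The expansion used in (i) then gives $\Lambda\to e^{-x}$.

(iii) Extending the integrals that define $\Lambda$ and $\Lambda_1$ to $(0,\infty)$ changes them by bounded amounts. Since $\Gamma(5/2)=3\sqrt\pi/4$ and $\Gamma(3/2)=\sqrt\pi/2$,
\[
\Lambda=\tfrac34\eps^{-5/2}+\tfrac98\eps^{-3/2}+O(\eps^{-1/2}),\qquad\Lambda_1=\tfrac14\eps^{-3/2}+O(\eps^{-1/2}).
\]
Insert these into Theorem \ref{T3}.
\end{proof}

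\begin{remark}
By (i), the coefficient $1$ of $\Lambda$ in Theorem \ref{T1} cannot be lowered. The proof of (iii) gives $\lambda(1-H/\Lambda)\to5/3$ as $\eps\downarrow0$. So the order $1/\lambda$ in the second assertion of Theorem \ref{T3} cannot be improved.
\end{remark}

\end{document}
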